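\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}

\title[Exact Convergence Area of the Regularized Newton Method]{Exact Convergence Area and Complexity of the Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The regularized Newton's method (RNM) adds the norm of the gradient to the diagonal of the Hessian and takes unit steps. We study it for convex functions whose Hessian is $M$-Lipschitz on $\Rn$ and is at least $mI$ at the minimizer.

For $M\ge 2m$ we find the largest ball around the minimizer from which convergence is guaranteed. Its radius depends only on $M/m$. For $M<2m$ the RNM converges from every starting point without damping, although the function values may increase. For fixed $M/m<2$ and unrestricted dimension, its worst-case number of steps to an $\varepsilon$-approximation has the exact order $F/m+\ln\ln(L/m)+\ln\ln\varepsilon^{-1}$. Here $F\ge m$ bounds the initial gap, $L\ge16m$ bounds the Hessian and $\varepsilon\le 1/16$.

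If the Hessian is bounded by $L$ and $M<3m$, then R.~Polyak's damped RNM eventually takes unit steps. For every $M\ge3m$ we give an example on which it needs asymptotically $2L/(m\varepsilon)$ steps.
\end{abstract}

\maketitle

\section{Introduction}

The convergence area of the classical Newton's method is known exactly. If the Hessian of $f$ is $M$-Lipschitz and $\nabla^2f(x^*)\succeq mI$, then the method converges from any point closer than $2m/(3M)$ to the minimizer $x^*$. At this distance it can oscillate forever. The result is due to Rheinboldt \cite{Rh} and to Traub and Wo\'zniakowski \cite{TW}.

The RNM replaces the Hessian by $\nabla^2f(x)+\|\nabla f(x)\|I$ (see \cite{LFQY}, \cite{P09}). R.~Polyak \cite{P17} proved that it converges quadratically in the ball of radius
\begin{equation}\label{oldradius}
\frac23\,\frac{m}{M+2L},
\end{equation}
where $L$ is the Lipschitz constant of the gradient. To reach this ball he introduced a damped method (DRNM). His bound $N_0$ for the number of damped steps grows as $L^5$, and he stated the total complexity as $N_0+O(\ln\ln\varepsilon^{-1})$.

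Later work removed the damping by changing the method or the class of functions. Mishchenko \cite{Mi} and Doikov and Nesterov \cite{DN} regularize by the square root of the gradient norm, and \cite{DMN} uses other powers with an adaptive coefficient. Doikov \cite{D} proved global linear convergence of unit steps, with regularization proportional to the gradient norm, for quasi-self-concordant functions. For the RNM this covers the case when $M\le m$ and $\nabla^2f\succeq mI$ on the whole space.

We are not aware of an exact convergence area, or of an exact condition for global convergence, for the RNM. We find both for functions that are strongly convex only at $x^*$, and so determine how far the bounds of \cite{P17} can be improved.

First, for $M\ge2m$ the radius \eqref{oldradius} can be replaced by
\begin{equation}\label{rho}
\rho=\frac{4m}{3M-4m+\sqrt{9M^2-8mM+16m^2}},
\end{equation}
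and by no larger number. The radius does not involve $L$ or the dimension, and it exceeds $2m/(3M)$. Thus the regularization enlarges the guaranteed convergence area. As in \cite{P17}, the Lipschitz condition is needed only in the ball.

Second, for any convex function that is bounded below and has an $M$-Lipschitz Hessian on $\Rn$, the RNM satisfies
\[
\liminf_{s\to\infty}\|\nabla f(x_s)\|\le M/8,
\]
and the constant is sharp. It follows that global convergence on our class holds if and only if $M<2m$. In this range we prove matching upper and lower complexity bounds, in which $L$ enters only through an additive double logarithm.

Third, the DRNM is guaranteed to turn into the RNM if and only if $M<3m$. For $M\ge3m$ its worst-case asymptotic error after $s$ steps is $2L/(ms)$. So the estimate $N_0+O(\ln\ln\varepsilon^{-1})$ does not hold for the method as stated.

The main difficulty is the second result. The usual Taylor estimate guarantees descent only while $\|\nabla f(x)\|>M/6$, and below this level $f$ can increase. We show that above the level $M/8$ any increase is paid back by the following steps. The proof uses a potential function built from the decrease expected at the next step.

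\section{Regularized Newton's Method}

Throughout the paper $f:\Rn\to\RR$ is convex and twice continuously differentiable, and $m,M>0$. The regularized Newton's direction $r(x)$ solves
\begin{equation}\label{dir}
\bigl(\nabla^2f(x)+\|\nabla f(x)\|I\bigr)r(x)=-\nabla f(x),
\end{equation}
and $r(x)=0$ if $\nabla f(x)=0$. The RNM is the iteration
\[
x_{s+1}=x_s+r(x_s).
\]
It does not change when $f$ is multiplied by a positive number.

We use the following conditions. Each statement says which of them are assumed, and where.
\begin{gather}
\nabla f(x^*)=0,\qquad \nabla^2f(x^*)\succeq mI,\label{A}\\
\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\label{B}\\
\|\nabla^2f(x)\|\le L.\label{C}
\end{gather}
By $B(x^*,\delta)$ we denote the closed ball. An $\varepsilon$-approximation is a point of $B(x^*,\varepsilon)$. For a point $x$ we write
\[
\hat x=x+r(x),\qquad \gamma=\|\nabla f(x)\|,\qquad \sigma=\|r(x)\|,\qquad \Delta=\|x-x^*\|.
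\]
The same quantities at $\hat x$ carry a hat, and at $x_s$ they carry the index $s$. From \eqref{dir} and convexity we always have $\sigma\le1$.

We start with three standard estimates.

\begin{lemma}
If \eqref{B} holds on the segment $[x,\hat x]$, then
\begin{equation}\label{grad}
\hat\gamma\le\gamma\sigma+\tfrac12M\sigma^2
\end{equation}
and
\begin{equation}\label{desc}
f(\hat x)\le f(x)-D(x),
\end{equation}
where
\[
D(x)=\tfrac12\bigl(\nabla^2f(x)r(x),r(x)\bigr)+\gamma\sigma^2-\tfrac16M\sigma^3 .
\]
If \eqref{A} holds, \eqref{B} holds in $B(x^*,\delta)$ and $\Delta\ge\delta$, then
\begin{equation}\label{slope}
\gamma\ge m\delta-\tfrac12M\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dir} we have $\nabla f(x)+\nabla^2f(x)r(x)=-\gamma r(x)$. We insert this into the Taylor expansions of $\nabla f$ and $f$ at $x$, whose remainders are at most $M\sigma^2/2$ and $M\sigma^3/6$. This gives \eqref{grad} and \eqref{desc}.

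The derivative of $f$ along the ray from $x^*$ through $x$ is nondecreasing. At distance $\delta$ from $x^*$ it is at least $\int_0^\delta(m-M\tau)\,d\tau$, which gives \eqref{slope}.
\end{proof}

The number $\rho$ in \eqref{rho} is the only positive root of
\[
P(u)=2Mu^2+(3M-4m)u-2m.
\]
We have $P(2m/(3M))<0$, so $\rho>2m/(3M)$. Also $P(m/M)=m(M-2m)/M$, therefore
\begin{equation}\label{order}
\rho\le\frac mM\le\frac12\ \text{ if } M\ge2m,\qquad
\rho>\frac mM>\frac12\ \text{ if } M<2m.
\end{equation}

The following function shows that all our thresholds are sharp. Near the origin its derivative is the classical extremal example for Newton's method (cf.\ \cite{TW}).

\begin{example}\label{ex}
Let $\varphi:\RR\to\RR$ be defined by
\[
\varphi(0)=\varphi'(0)=0,\qquad \varphi''(x)=\max\{m-M|x|,\,0\}.
\]
It is even and convex, and satisfies \eqref{A}--\eqref{C} on $\RR$ with $x^*=0$ and any $L\ge m$. For $0<x\le m/M$ we have
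\[
\varphi'(x)=mx-\tfrac12Mx^2,\qquad
r(x)=-\frac{mx-\frac12Mx^2}{m-Mx+mx-\frac12Mx^2},
\]
and $r(x)=-2x$ is equivalent to $P(x)=0$. Hence for $M\ge2m$ the RNM started at $\rho$ oscillates between $\rho$ and $-\rho$.

For $x\ge m/M$ we have $\varphi'(x)=m^2/(2M)$ and $r(x)=-1$. So for $M>2m$ every point of the interval $[m/M,1-m/M]$ also lies on a cycle of length two. For $M=2m$ the cycle is $\pm\frac12$, and $|\varphi'|=M/8$ on it.

The example extends to any dimension: add $\frac m2\|y\|^2$ in the remaining variables and start with $y=0$.
\end{example}

\begin{example}\label{ex2}
Let $f'(0)=0$ and $f''(x)=\max\{m-Mx,0\}$. At $x=m/M$ we have $r(x)=-1$ and
\[
f(\hat x)-f(x)=\frac M6-\frac{m^2}{2M}.
\]
This is positive for $M>\sqrt3\,m$. Thus the RNM need not be a descent method when $M<2m$.
\end{example}

\section{Exact Size of the Regularized Newton's Area}

We first show that inside the cycle of Example \ref{ex} no function, in any dimension, can keep the RNM from approaching $x^*$.

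\begin{lemma}\label{contr}
Let $0<\Delta<\min\{\rho,\frac12\}$. If \eqref{A} holds and \eqref{B} holds in $B(x^*,\Delta)$, then $\hat\Delta<\Delta$.
\end{lemma}

\begin{proof}
Let $r=r(x)$, $v=x-x^*$, $\hat v=v+r$ and
\[
G=\int_0^1\nabla^2f(x^*+\tau v)\,d\tau,\qquad a=m-\tfrac12M\Delta .
\]
By \eqref{order} we have $a>0$. From \eqref{A} and \eqref{B} we get
\[
\nabla f(x)=Gv,\qquad G\succeq aI,\qquad \|G-\nabla^2f(x)\|\le\tfrac12M\Delta .
\]
In particular, $\gamma\ge a\Delta$. Equation \eqref{dir} can be written as
\[
G\hat v+\gamma r=\bigl(G-\nabla^2f(x)\bigr)r.
\]
We take the inner product with $2\hat v$ and use $2(r,\hat v)=\sigma^2+\hat\Delta^2-\Delta^2$. This gives
\begin{equation}\label{key}
2a\hat\Delta^2+\gamma\bigl(\sigma^2+\hat\Delta^2-\Delta^2\bigr)\le M\Delta\sigma\hat\Delta .
\end{equation}

Assume that $\hat\Delta\ge\Delta$ and put $u=\sigma/\hat\Delta$. Then $u\le2$, because $\sigma\le\Delta+\hat\Delta$. From \eqref{key} and $\gamma\ge a\Delta$ we obtain $u>0$ and
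\[
a\left(\frac2u+\Delta u\right)\le M\Delta .
\]
Since $\Delta<\frac12$, the left side decreases in $u\in(0,2]$. Hence $a(1+2\Delta)\le M\Delta$, which is the inequality $P(\Delta)\ge0$. This contradicts $0<\Delta<\rho$.
\end{proof}

\begin{theorem}\label{local}
Let $0<\delta<\min\{\rho,\frac12\}$, let \eqref{A} hold, and let \eqref{B} hold in $B(x^*,\delta)$. Then for any $x_0\in B(x^*,\delta)$ the distances $\Delta_s$ decrease to zero, and
\begin{equation}\label{quad}
\gamma_{s+1}\le K\gamma_s^2,\qquad K=\frac1{m-M\delta}+\frac{M}{2(m-M\delta)^2}.
\end{equation}
For $0<\varepsilon<1/e$ the RNM finds an $\varepsilon$-approximation in at most
\begin{equation}\label{loccount}
C\ln(2+\gamma_0/m)+\log_2\ln\varepsilon^{-1}
\end{equation}
steps, where $C$ depends only on $M/m$ and $\delta$.

In particular, if $M\ge2m$ and \eqref{B} holds in $B(x^*,\rho)$, then the RNM converges whenever $\|x_0-x^*\|<\rho$. It can fail when $\|x_0-x^*\|=\rho$.
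\end{theorem}

\begin{proof}
We may assume $m=1$. By Lemma \ref{contr} the distances do not increase, so the sequence stays in $B(x^*,\delta)$. In this ball $\nabla^2f\succeq(1-M\delta)I$, and $1-M\delta>0$ by \eqref{order}. Hence both $\sigma_s$ and $\Delta_s$ are at most $\gamma_s/(1-M\delta)$. With \eqref{grad} this gives \eqref{quad}. It also gives $\Delta_s\le K\gamma_s$.

From $\sigma_s\le2\Delta_s$ and \eqref{grad} we have
\begin{equation}\label{lin}
\gamma_{s+1}\le2\Delta_s\gamma_s+2M\Delta_s^2\le2\delta\gamma_s+M.
\end{equation}
Since $2\delta<1$, after $O(\ln(2+\gamma_0))$ steps the bound $\gamma_s\le\Gamma:=1+M/(1-2\delta)$ holds for all subsequent $s$.

Choose $\delta_1\in(0,\delta)$ with $2\delta_1\Gamma+2M\delta_1^2\le1/(eK)$. Consider the set of all quadruples of numbers $(\Delta,\hat\Delta,\sigma,\gamma)$ that satisfy \eqref{key} and
\[
\delta_1\le\Delta\le\delta,\quad 0\le\hat\Delta\le\Delta,\quad
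0\le\sigma\le\Delta+\hat\Delta,\quad a\Delta\le\gamma\le\Gamma,
\]
where $a=1-M\Delta/2$. This set is compact, and by the second half of the proof of Lemma \ref{contr} it has no point with $\hat\Delta=\Delta$. So $\hat\Delta\le q\Delta$ on it, with $q=q(M,\delta)<1$.

Therefore a bounded number of further steps gives $\Delta_s\le\delta_1$. By \eqref{lin}, one more step gives $K\gamma_s\le1/e$. From that index on, \eqref{quad} yields
\[
\Delta_{s+j}\le K\gamma_{s+j}\le e^{-2^j},
\]
which proves convergence and \eqref{loccount}.

The last two statements follow from \eqref{order} and Example \ref{ex}.
\end{proof}

\section{Global Convergence of the RNM}

In this section \eqref{B} holds on $\Rn$. At first we do not assume \eqref{A}.

It is convenient to multiply $f$ by $8/M$. Then the Lipschitz constant is $8$, and the critical level of the gradient norm is $1$. With this normalization we define, at points with $\gamma\ge1$,
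\[
E(x)=(\gamma-1)\sigma^2,\qquad
\Phi(x)=\max\left\{\tfrac{15}{16}D(x),\ \tfrac9{16}E(x)\right\}\ge0 .
\]
The following lemma shows that $f$ can increase only if $\Phi$ is large at the new point.

\begin{lemma}\label{two}
Let \eqref{B} hold on $\Rn$ with $M=8$. If $\gamma\ge1$ and $\hat\gamma\ge1$, then
\[
X:=f(\hat x)-f(x)+\tfrac34E(x)\le\Phi(\hat x).
\]
\end{lemma}

\begin{proof}
We may assume $X>0$. Let $d=r(x)/\sigma$ and $\psi(\tau)=f(x+\tau d)$, and put
\[
h=\psi''(0)\ge0,\qquad p=\psi'(\sigma),\qquad k=\psi''(\sigma)\ge0.
\]
By \eqref{dir} we have $\psi'(0)=-\sigma(h+\gamma)$. The function $\psi''$ is Lipschitz, so $\omega(u)=\psi'''(\sigma-u)$ exists almost everywhere and $|\omega|\le8$. Taylor's formula gives
\begin{gather}
k=h+\int_0^\sigma\omega(u)\,du,\qquad
p=-\gamma\sigma+\int_0^\sigma u\,\omega(u)\,du,\label{kp}\\
X=-\sigma^2\left(\frac h2+\frac\gamma4+\frac34\right)+\int_0^\sigma\frac{u^2}2\,\omega(u)\,du.\label{X}
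\end{gather}
From $X>0$ we get $\frac\gamma4+\frac34<\frac43\sigma$. Since $\gamma\ge1$ and $\sigma\le1$, it follows that $\sigma>\frac34$ and $\gamma<\frac73$. Then \eqref{grad} gives
\begin{equation}\label{eight}
1\le\hat\gamma\le8 .
\end{equation}
Combining \eqref{kp} and \eqref{X} we obtain
\begin{equation}\label{comb}
X-\frac{\sigma p}4=-\sigma^2\left(\frac h2+\frac34\right)
+\int_0^\sigma\left(\frac{u^2}2-\frac{\sigma u}4\right)\omega(u)\,du .
\end{equation}
We distinguish two cases according to the length $\hat\sigma$ of the next step.

1. Let $\hat\sigma\ge\frac23$. We have $\int_0^\sigma|u^2/2-\sigma u/4|\,du=\sigma^3/16$, so \eqref{comb} gives
\[
X\le\frac\sigma4\bigl(p-\sigma(3-2\sigma)\bigr).
\]
Here $\sigma(3-2\sigma)-1=(1-\sigma)(2\sigma-1)\ge0$ and $p\le\hat\gamma$. Therefore
\[
X\le\tfrac14(\hat\gamma-1)\le\tfrac9{16}(\hat\gamma-1)\hat\sigma^2\le\Phi(\hat x).
\]

2. Let $\hat\sigma<\frac23$. Put $\hat r=r(\hat x)$ and $w=(\nabla^2f(\hat x)\hat r,\hat r)^{1/2}$. By \eqref{eight} we have $\hat\gamma^2\le9\hat\gamma-8$, hence
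\[
D(\hat x)\ge\tfrac12w^2+\left(\hat\gamma-\tfrac89\right)\hat\sigma^2
\ge\tfrac12w^2+\tfrac19\hat\gamma^2\hat\sigma^2 .
\]
We use \eqref{dir} at $\hat x$ and apply the Cauchy--Schwarz inequality twice, the first time for the positive semidefinite matrix $\nabla^2f(\hat x)$:
\[
p=-\bigl(\nabla^2f(\hat x)\hat r,d\bigr)-\hat\gamma(\hat r,d)
\le w\sqrt k+\hat\gamma\hat\sigma\le\sqrt{(2k+9)D(\hat x)} .
\]
By the inequality between the arithmetic and geometric means,
\[
\frac{\sigma p}4\le\frac{15}{16}D(\hat x)+\frac{\sigma^2(2k+9)}{60}.
\]
We insert this into \eqref{comb} and express $k$ by \eqref{kp}:
\[
X-\frac{15}{16}D(\hat x)\le-\sigma^2\left(\frac{7h}{15}+\frac35\right)
+\int_0^\sigma\left(\frac{u^2}2-\frac{\sigma u}4+\frac{\sigma^2}{30}\right)\omega(u)\,du .
\]
The factor in front of $\omega$ is at least $\sigma^2(\frac1{30}-\frac1{32})>0$, and its integral is $\frac3{40}\sigma^3$. So the right side is at most $\frac35\sigma^2(\sigma-1)\le0$, and again $X\le\Phi(\hat x)$.
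\end{proof}

\begin{theorem}\label{level}
Let $f$ be bounded below and let \eqref{B} hold on $\Rn$. If $\eta>0$ and the RNM satisfies $\gamma_s\ge M/8+\eta$ for $s=0,\dots,N$, then
\begin{equation}\label{count}
N\le\frac{1500}{\eta}\left(f(x_0)-\inf f+\frac M{24}\right)+\log_2\frac{8\gamma_0}M .
\end{equation}
In particular, from any starting point
\begin{equation}\label{liminf}
\liminf_{s\to\infty}\|\nabla f(x_s)\|\le M/8 .
\end{equation}
The constant $1/8$ in \eqref{liminf} cannot be reduced.
\end{theorem}

\begin{proof}
The statement is invariant under multiplication of $f$ by a positive number, so let $M=8$. Consider the potential $V=f-\Phi$, and let $s<N$. From Lemma \ref{two}, from \eqref{desc} and from $\Phi(x_{s+1})\ge0$ we get
\[
V(x_{s+1})\le f(x_s)-\max\left\{D(x_s),\tfrac34E(x_s)\right\}
\le f(x_s)-\tfrac{16}{15}\Phi(x_s).
\]
Hence
\begin{equation}\label{pot}
V(x_s)-V(x_{s+1})\ge\tfrac1{15}\Phi(x_s)\ge\tfrac3{80}\eta\sigma_s^2 .
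\end{equation}

Since $\sigma\le1$, we have $D+\frac13\ge E\ge0$ at $x_N$, and so $\Phi(x_N)\le D(x_N)+\frac13$. By \eqref{desc} this gives $V(x_N)\ge\inf f-\frac13$. Also $V(x_0)\le f(x_0)$. Let $N_1$ be the number of indices $s<N$ with $\sigma_s>\frac14$. Summing \eqref{pot} we obtain
\[
N_1\le\frac{1280}{3\eta}\left(f(x_0)-\inf f+\frac13\right).
\]

The remaining steps are counted through the decrease of the gradient, as in \cite{Mi}. From \eqref{grad} and $\gamma_s\ge1$ we have $\gamma_{s+1}\le(\sigma_s+4\sigma_s^2)\gamma_s$. The factor is at most $\frac12$ if $\sigma_s\le\frac14$, and at most $5$ otherwise. Thus
\[
1\le\gamma_N\le5^{N_1}2^{-(N-N_1)}\gamma_0 ,
\]
that is, $N\le N_1\log_210+\log_2\gamma_0$. This proves \eqref{count}.

Any iterate can be taken as a starting point, so \eqref{liminf} follows. Example \ref{ex} with $m=M/2$ gives equality in \eqref{liminf}.
\end{proof}

We can now say exactly when damping is unnecessary.

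\begin{theorem}\label{global}
Let $n\ge1$. The RNM converges to $x^*$ from every starting point, for every convex $f$ satisfying \eqref{A} and satisfying \eqref{B} on $\Rn$, if and only if $M<2m$.
\end{theorem}

\begin{proof}
For $M\ge2m$ convergence fails in Example \ref{ex}.

Let $M<2m$. Then $m/2-M/8>M/8$, so there is $\delta\in(0,\frac12)$, depending only on $M/m$, such that
\begin{equation}\label{eta}
\eta:=m\delta-\tfrac12M\delta^2-\tfrac18M>0 .
\end{equation}
By \eqref{slope} we have $\gamma\ge M/8+\eta$ outside $B(x^*,\delta)$. By Theorem \ref{level} the sequence enters this ball. By \eqref{order} we have $\delta<\min\{\rho,\frac12\}$, so Theorem \ref{local} applies from that moment.
\end{proof}

\section{Complexity of the RNM}

Let $N(F,L,\varepsilon)$ be the largest number of steps that the RNM needs to find an $\varepsilon$-approximation. The maximum is taken over all dimensions $n$, all convex $f$ satisfying \eqref{A}--\eqref{C} on $\Rn$, and all $x_0$ with $f(x_0)-f(x^*)\le F$.

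\begin{theorem}\label{compl}
Let $M<2m$. There are $C_1,C_2>0$, depending only on $M/m$, such that for all $F\ge m$, $L\ge16m$ and $0<\varepsilon\le\frac1{16}$
\[
C_1\le\frac{N(F,L,\varepsilon)}{F/m+\ln\ln(L/m)+\ln\ln\varepsilon^{-1}}\le C_2 .
\]
\end{theorem}

\begin{proof}
We assume $m=1$, write $N=N(F,L,\varepsilon)$, and begin with the upper bound.

Suppose that $\gamma_s>10F$ and $f(x_s)\le f(x_0)$. Then $\gamma_s>M$, so $D(x_s)\ge\frac12\gamma_s\sigma_s^2$. By \eqref{desc} the function decreases and $\gamma_s\sigma_s^2\le2F$. By \eqref{grad} we have $\gamma_{s+1}\le\frac32\gamma_s\sigma_s$. Therefore
\[
\frac{\gamma_{s+1}}{5F}\le\left(\frac{\gamma_s}{5F}\right)^{1/2}.
\]
Condition \eqref{C} gives $\gamma_0\le\sqrt{2LF}\le5F\sqrt L$. So after at most $\log_2\log_2L$ steps we have a point with $\gamma_s\le10F$ and $f(x_s)\le f(x_0)$.

Take $\delta$ and $\eta$ from \eqref{eta}. By \eqref{count} the sequence enters $B(x^*,\delta)$ after $O(F)$ further steps. By \eqref{grad} each step increases the gradient norm by at most $M/2$, so this norm is $O(F)$ at the entry point. Now \eqref{loccount} gives
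\[
N\le O(F)+\log_2\log_2L+\log_2\ln\varepsilon^{-1}.
\]

For the lower bound it is enough to treat the three terms separately.

1. For $f(x)=x^2/2$ and $x_0=1$ we have $x_{s+1}=x_s^2/(1+x_s)\ge x_s^2/2$. Hence $x_s\ge2^{1-2^s}$ and $N\ge\log_2\log_2(2/\varepsilon)\ge1$.

2. In Example \ref{ex} we have $\varphi(x)\le|x|/(2M)$, so $x_0=2MF$ is an admissible starting point. Every step has length at most one. Hence $N\ge2MF-1$, and together with $N\ge1$ this gives $N\ge MF$.

3. Let $J=\lfloor\log_4(\frac13\log_2L)\rfloor\ge0$ and
\[
f(\xi_0,\dots,\xi_J)=\frac12\sum_{i=0}^Jh_i\xi_i^2,
\]
where $h_0=1$, and $h_i=2^ig_i^2$ with $g_i=2^{4^i}$ for $i\ge1$. Then $1\le h_i\le2^{3\cdot4^J}\le L$ for $i\le J$. We start from $\xi_0=1$ and $\xi_i=g_i/h_i$, $i\ge1$, where $f\le1$. The step from $x_j$ multiplies $\xi_i$ by $1-h_i/(h_i+\gamma_j)$.

We claim that after $s\le J$ steps every coordinate with $i\le J-s$ keeps at least half of its initial value. This is clear for $s=0$. If it is true for all $j<s$, then $\gamma_j\ge g_{J-j}/2$ for these $j$. So for $i\le J-s$ the coordinate $\xi_i$ has been multiplied by at least
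\[
1-\sum_{j<s}\frac{h_i}{\gamma_j}\ge1-2h_i\sum_{l>i}\frac1{g_l}
\ge1-\frac{4h_i}{g_{i+1}}\ge\frac12 ,
\]
which proves the claim. In particular $\|x_J\|\ge\frac12$. Therefore $N\ge J+1$, which is at least a constant multiple of $\ln\ln L$.
\end{proof}

The second lower bound uses only the length of the steps. So no choice of step lengths in $(0,1]$ can improve the linear dependence on $F$.

\section{Complexity of the DRNM}

Let \eqref{C} hold on $\Rn$. The DRNM of \cite[Section 8]{P17} is the iteration $x_{s+1}=x_s+t(x_s)r(x_s)$, where $t(x)=1$ if
\begin{equation}\label{test}
T(x):=f(x+r(x))-f(x)-\tfrac12\bigl(\nabla f(x),r(x)\bigr)\le0,
\end{equation}
and $t(x)=\|\nabla f(x)\|/(2L)$ otherwise. We run it without the stopping test.

The total estimate that follows Theorem 9.1 in \cite{P17} applies the quadratic rate of the RNM to the DRNM. This requires the unit step to pass \eqref{test} near $x^*$. The following theorem shows when it does, and what the rate is otherwise.

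\begin{theorem}\label{damped}
Let \eqref{A} hold, let \eqref{B} hold near $x^*$, and let \eqref{C} hold on $\Rn$.
\begin{enumerate}
\item[1.] If $M<3m$, then the DRNM takes only unit steps from some index on.
\item[2.] For any $M$ and any $x_0$ we have $\limsup_{s\to\infty}s\|x_s-x^*\|\le2L/m$.
\item[3.] If $M\ge3m$, then for the function of Example \ref{ex} and any sufficiently small $x_0\neq0$ the DRNM never takes a unit step, and
\[
\lim_{s\to\infty}s\,|x_s-x^*|=2L/m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first check convergence. The squared regularized Newton's decrement $\lambda_r^2=-(\nabla f(x),r(x))$ is at least $\gamma\sigma^2$ and at least $\gamma^2/(L+\gamma)$. By \eqref{C}, for $0\le t\le\gamma/L$,
\[
f(x+tr(x))\le f(x)-t\lambda_r^2+\tfrac12Lt^2\sigma^2\le f(x)-\tfrac12t\lambda_r^2 .
\]
So every step reduces $f$ by at least $\frac12\min\{1,\gamma/(2L)\}\gamma^2/(L+\gamma)$. Hence $\gamma_s\to0$, and $x_s\to x^*$ by \eqref{slope}.

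Near $x^*$, equation \eqref{dir} gives
\begin{equation}\label{T}
T(x)=-\tfrac12\gamma\sigma^2+R,\qquad |R|\le\tfrac16M\sigma^3,
\end{equation}
where $R$ is the remainder of the second order expansion of $f(\hat x)$ at $x$.

1. Near $x^*$ we have $\gamma\ge(m-M\Delta)\sigma$. If $M<3m$, then $3\gamma\ge M\sigma$ for small $\Delta$, and $T(x)\le0$ by \eqref{T}.

2. We may assume $x_s\ne x^*$ for all $s$. In the notation of Lemma \ref{contr},
\[
\bigl(\nabla^2f(x)+\gamma I\bigr)\hat v=\gamma v+\bigl(\nabla^2f(x)-G\bigr)v .
\]
Since $\gamma\le L\Delta$, there is $C$ such that $\hat\Delta\le C\Delta^2$ near $x^*$. So for large $s$ a unit step gives $\Delta_{s+1}\le C\Delta_s^2$. A damped step has $(m-o(1))\Delta_s/(2L)\le t<1$ and gives
\[
\Delta_{s+1}\le(1-t)\Delta_s+tC\Delta_s^2 .
\]
In both cases $\Delta_{s+1}^{-1}\ge\Delta_s^{-1}+m/(2L)-o(1)$. Summation proves the claim.

3. By symmetry let $x>0$. For small $x$ the formulas of Example \ref{ex} give
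\[
\gamma/\sigma=m-(M-m)x+O(x^2),\qquad \sigma=x+O(x^2),\qquad \hat x=O(x^2).
\]
Near $x$ the function $\varphi$ coincides with the polynomial $mu^2/2-Mu^3/6$, and at $\hat x$ they differ by at most $M|\hat x|^3/3$. Hence $R=M\sigma^3/6+O(x^6)$, and \eqref{T} becomes
\[
T(x)=\frac{\sigma^3}6\Bigl(M-3m+3(M-m)x+O(x^2)\Bigr).
\]
For $M\ge3m$ this is positive at all small $x>0$. The unit step is rejected, and
\[
x_{s+1}=x_s-\frac{\gamma_s\sigma_s}{2L}=x_s-\frac m{2L}x_s^2+O(x_s^3)\in(0,x_s).
\]
So the same happens at every step, and $x_{s+1}^{-1}-x_s^{-1}\to m/(2L)$.
\end{proof}

Thus for $M\ge3m$ the DRNM can need $(2+o(1))L/(m\varepsilon)$ steps, even from a point inside the ball of radius \eqref{oldradius}. This does not contradict the bound $N_0$ of \cite{P17} for reaching that ball.

The remedy is the one known for Newton's method (see \cite{DM}): replace $\frac12$ in \eqref{test} by some $\alpha\in(0,\frac12)$. Then $T(x)$ acquires the term $-(\frac12-\alpha)\lambda_r^2$. Since $\lambda_r^2\ge(m-M\Delta)\sigma^2$, this term dominates $R$ near $x^*$ for every $M$.

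\section{Concluding Remarks}

The ratio $M/m$ has the dimension of inverse length. It can be compared with the numbers $2$ and $3$ because the RNM fixes a unit of length, namely its longest possible step.

To see the role of this unit, replace $\|\nabla f(x)\|$ in \eqref{dir} by $c\|\nabla f(x)\|$, $c>0$. The new method is the RNM for the function $y\mapsto f(y/c)$, whose constants are $m/c^2$ and $M/c^3$. So the level in Theorem \ref{level} becomes $M/(8c^2)$, and global convergence on the class of Theorem \ref{global} holds exactly when
\[
c>\frac M{2m}.
\]
For $c\le M/(2m)$ the exact radius is the positive root of
\[
2cM\rho^2+(3M-4cm)\rho-2m=0 .
\]
It tends to the classical value $2m/(3M)$ as $c\to0$ and equals $m/M$ at $c=M/(2m)$. Beyond this value of $c$ the convergence area jumps to the whole space.

Theorems \ref{local} and \ref{damped} need the Lipschitz condition on the Hessian only locally, as in \cite{P17}. Theorems \ref{level}, \ref{global} and \ref{compl} use it on all of $\Rn$. None of our results assumes strong convexity away from $x^*$. We have not determined the exact threshold for the smaller class of functions with $\nabla^2f\succeq mI$ everywhere.

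\end{document}
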